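# Optimal Mixing Times for Probabilistic Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-submodular and log-supermodular distributions describe repulsion and attraction among the elements of a random set, and the Gibbs sampler is a basic tool for inference in both. Gotovos, Hassani, and Krause bounded its mixing time on $n$ elements by $2n^2e^{\beta\zeta}\log(1/(\epsilon p_{\min}))$, where $\beta$ is the inverse temperature and $\zeta$ measures the distance to modularity. In this paper, we show that the worst-case mixing time of log-submodular models is $\Theta(n\log n+ne^{\beta\zeta/2}\log(1/\epsilon))$, and that their worst-case relaxation time is exactly $n(1+e^{\beta\zeta/2})/2$. Thus the exponent is halved, the dependence on $n$ becomes optimal, and $p_{\min}$ disappears. For log-supermodular models, we obtain the same dependence on $n$, and prove that the exponent $\beta\zeta$ cannot be reduced.

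## 1 Introduction

Many learning problems call for a distribution over the subsets of a ground set that favors diverse subsets, or coherent ones. Probabilistic submodular models [11] provide such distributions in the form $p(S)\propto\exp(\beta F(S))$, with $F$ submodular in the first case and supermodular in the second. Their marginals are intractable in general, and are often estimated by Gibbs sampling.

Gotovos, Hassani, and Krause [15] gave a guarantee for this sampler that holds at every temperature. It depends on $F$ mainly through a distance to modularity $\zeta_F$, and is proportional to $n^2\exp(\beta\zeta_F)\log(1/p_{\min})$, where $p_{\min}$ is the smallest probability of a state. Since $p_{\min}\le2^{-n}$, this bound is at least cubic in $n$. The perturbation argument of Holley and Stroock [17, 5] can be used to lower the dependence on $n$, but it retains the factor $\exp(\beta\zeta_F)$. Criteria based on local interactions [22, 19, 8] apply only below a threshold. We are not aware of an earlier bound with a smaller exponent for the whole log-submodular class.

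In this paper, we determine the worst-case mixing time of log-submodular models up to an absolute constant, simultaneously in $n$, $\beta\zeta_F$, and the accuracy. We also determine their worst-case relaxation time exactly. The correct exponent is $\beta\zeta_F/2$, whereas for log-supermodular models it is $\beta\zeta_F$. The two classes, which share one bound in [15], therefore behave differently.

## 2 Problem Setup

Let $V=[n]$ and $F:2^V\to\mathbb R$. We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$, and $S\oplus v$ for the set obtained by switching the membership of $v$. The function $F$ is submodular if the gain $F(v|S):=F(S+v)-F(S)$ is nonincreasing in $S\subseteq V-v$, for every $v$. It is supermodular if $-F$ is submodular, and modular if it is both. For $\beta>0$, we study

$$p(S)=\frac{\exp(\beta F(S))}{Z},\qquad S\subseteq V,$$

where $Z$ is the normalizing constant. Following [15], we define

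$$\zeta_F:=\max_{A,B\subseteq V}|F(A)+F(B)-F(A\cup B)-F(A\cap B)|,$$

and throughout the paper we abbreviate $z:=\beta\zeta_F$. Hence, for all $A,B\subseteq V$,

$$e^{-z}\le\frac{p(A)\,p(B)}{p(A\cup B)\,p(A\cap B)}\le e^{z}.\tag{1}$$

**Example models** A facility location function $F(S)=\sum_\ell\max_{v\in S}w_{v,\ell}$, with nonnegative weights and $F(\varnothing)=0$, is submodular and has $\zeta_F\le\sum_\ell\max_vw_{v,\ell}$. In applications, one usually adds a modular term that encodes the cost of each element. Such a term leaves $\zeta_F$ unchanged, but can make $p_{\min}$ arbitrarily small.

**Notation** Unless indicated otherwise, expectations, variances, inner products, and the $L^2$ norm $\|\cdot\|$ of functions on $2^V$ are taken under $p$. A function $g$ is increasing if $g(S)\le g(T)$ whenever $S\subseteq T$, and decreasing if $-g$ is increasing. We write $x_+:=\max\{x,0\}$ and $x_-:=(-x)_+$. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

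## 3 Sampling and Mixing Times

**The Gibbs sampler** One step of the sampler picks a uniformly random $v\in V$, and redraws its membership from $p$ conditioned on all other elements. Its transition matrix is $P=\frac1n\sum_vP_v$, where $P_v$ is a conditional expectation, and hence an orthogonal projection. In particular, $P$ is self-adjoint with eigenvalues in $[0,1]$. Its Dirichlet form, scaled by $n$, is

$$\mathcal D(f):=n\langle f,(I-P)f\rangle=\sum_{v\in V}\sum_{S\subseteq V-v}c(S,v)\,\big(f(S)-f(S+v)\big)^2,$$

where $c(S,v):=p(S)p(S+v)/(p(S)+p(S+v))$.

**Mixing times** For $\epsilon\in(0,1)$, the mixing time $t_{\rm mix}(\epsilon)$ is the first time at which the chain is within total variation distance $\epsilon$ of $p$ from every starting state. The relaxation time is the inverse spectral gap, $t_{\rm rel}=n\max_f\mathrm{Var}(f)/\mathcal D(f)$, where $f$ ranges over nonconstant functions. The two are related by [20, Chapter 12]

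$$(t_{\rm rel}-1)\log\frac1{2\epsilon}\le t_{\rm mix}(\epsilon)\le\left\lceil t_{\rm rel}\log\frac1{\epsilon p_{\min}}\right\rceil.\tag{2}$$

## 4 Theoretical Results

The result we improve is [15, Theorem 1]. It states that

$$t_{\rm mix}(\epsilon)\le2n^2e^{z}\log\frac1{\epsilon p_{\min}}$$

for submodular or supermodular $F$, and that the same holds with $e^{2z}$ in place of $e^z$ for arbitrary $F$.

Known tools give a stronger benchmark. A log-submodular or log-supermodular model is a bounded perturbation of a product distribution (Lemma 3 below). The Holley–Stroock argument then yields $t_{\rm rel}\le ne^z$, and a mixing time of order $ne^z\log(\log(1/p_{\min})/\epsilon)$. We regard these two bounds as folklore. Theorem 4 shows that no argument that treats $F$ and $-F$ alike can improve their exponent.

### 4.1 Optimal relaxation time

Our first theorem bounds the relaxation time.

**Theorem 1.** *If $F$ is submodular, then*

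$$t_{\rm rel}\le\frac n2\left(1+e^{z/2}\right).$$

*For an arbitrary set function $F$, we have $t_{\rm rel}\le ne^{2z}$.*

The first bound is attained for every $z$ (Theorem 4). Through (2), the second improves the bound of [15] for arbitrary functions by a factor of $2n$, up to rounding.

**Directed isoperimetry** Our strategy comes from the work of Ding and Mossel [10], and of Fei and Ferreira Pinto [13], on the uniform distribution over a monotone subset of the hypercube. A directed isoperimetric inequality shows that a slowly varying function is close to an increasing function, and also to a decreasing one. A correlation inequality then shows that such a function is nearly constant. We need both ingredients for our nonuniform distributions, with sharp constants. For the second, we use the four functions theorem.

**Theorem 2** ([1]). *If $\phi_1,\dots,\phi_4:2^V\to[0,\infty)$ satisfy $\phi_1(A)\phi_2(B)\le\phi_3(A\cup B)\phi_4(A\cap B)$ for all $A,B\subseteq V$, then*

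$$\sum_S\phi_1(S)\sum_S\phi_2(S)\le\sum_S\phi_3(S)\sum_S\phi_4(S).$$

By (1), if $\phi_1,\dots,\phi_4$ satisfy this hypothesis, then so do $p\phi_1$, $p\phi_2$, $e^zp\phi_3$, $p\phi_4$. Therefore,

$$\mathbb E[\phi_1]\,\mathbb E[\phi_2]\le e^z\,\mathbb E[\phi_3]\,\mathbb E[\phi_4].\tag{3}$$

**Proof outline of Theorem 1** Define the part of the Dirichlet form that comes from edges along which $f$ decreases,

$$\mathcal D^-(f):=\sum_{v\in V}\sum_{S\subseteq V-v}c(S,v)\,\big(f(S)-f(S+v)\big)_+^2,$$

so that $\mathcal D(f)=\mathcal D^-(f)+\mathcal D^-(-f)$. The next lemma is [13, Theorem 1.10] when $p$ is uniform. We show that it holds with the same constant for every log-submodular model, at any temperature.

**Lemma 1.** *If $F$ is submodular, then for every $f$ there is an increasing $g$ with $\|f-g\|^2\le\mathcal D^-(f)$.*

The dependence on $z$ enters only through the second lemma.

**Lemma 2.** *For any $F$, any increasing $g$, and any decreasing $h$,*

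$$\mathrm{Cov}(g,h)\le\tanh(z/4)\sqrt{\mathrm{Var}(g)\,\mathrm{Var}(h)}.$$

To combine them, let $\tau:=\tanh(z/4)$, and take $f$ with $\mathbb E f=0$ and $\|f\|=1$. Let $g$ and $h$ be the projections of $f$ onto the closed convex cones of increasing and decreasing functions. Both cones contain all constants, so $\mathbb Eg=\mathbb Eh=0$. Projection onto a cone also gives $\langle f,g\rangle=\|g\|^2$ and $\langle f,h\rangle=\|h\|^2$. With $s:=\|g\|^2+\|h\|^2$, Lemma 2 yields

$$s=\langle f,g+h\rangle\le\|g+h\|\le\sqrt{(1+\tau)s},$$

so $s\le1+\tau$. Applying Lemma 1 to $f$ and to $-f$, we get

$$\mathcal D(f)\ge\|f-g\|^2+\|f-h\|^2=2-s\ge1-\tau=\frac2{1+e^{z/2}}.$$

This is the first statement of the theorem. The two lemmas and the second statement are proved in Appendix A.

### 4.2 Optimal mixing time

Substituting Theorem 1 into (2) would leave a factor of $\log(1/p_{\min})$. Our main theorem removes this factor, at the price of an additive term that does not depend on the model.

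**Theorem 3.** *Let $\epsilon\in(0,1)$. If $F$ is submodular, then*

$$t_{\rm mix}(\epsilon)\le n\log n+5ne^{z/2}\left(75+\log\frac1\epsilon\right).$$

*If $F$ is supermodular, then*

$$t_{\rm mix}(\epsilon)\le n\log n+ne^{z}\left(z+6+3\log\frac1\epsilon\right).$$

In particular, for fixed $\epsilon$, log-submodular models mix in $\mathcal O(n\log n)$ steps whenever $\beta\zeta_F\le2\log\log n+\mathcal O(1)$. By Theorem 4, this range cannot be enlarged, and the coefficient $1$ of $n\log n$ cannot be lowered. We have not optimized the other constants.

**Entropy and Nash inequalities** We analyze the beginning of the run by tracking relative entropy with respect to a product distribution. For the remainder, we use a Nash inequality [9], which improves on the spectral gap for densities of large norm. The product distribution is supplied by the next lemma. It combines the standard greedy lower bound on a submodular function with the self-bounding property observed by Vondrák [24].

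**Lemma 3.** *Let $F$ be submodular ($\sigma=1$) or supermodular ($\sigma=-1$). There are a product distribution $\nu$ and a submodular $H:2^V\to[0,z]$ such that $p\propto\nu e^{\sigma H}$. In particular, $e^{-z}\le p/\nu\le e^z$. Moreover, for every $S$,*

$$\sum_{v\in V}\big(H(S\oplus v)-H(S)\big)_-\le2H(S).$$

**Proof outline of Theorem 3** Set $\kappa:=1$ in the submodular case, and $\kappa:=(e^z-1)/z$ in the supermodular case, with $\kappa:=1$ if $z=0$. We first show that, by the time every element has been selected, the relative entropy is bounded independently of $n$.

**Lemma 4.** *Let $F$ be submodular or supermodular, and let $\nu$ be as in Lemma 3.*

*(i) For every distribution $\rho$ and every $t\ge0$, we have $\mathrm{KL}(\rho P^t\|\nu)\le e^{-t/n}\,\mathrm{KL}(\rho\|\nu)+4\kappa z$.*

*(ii) From any starting state, the law of the chain at time $t_0:=\lceil n\log(4n/\epsilon)\rceil$ is within total variation distance $\epsilon/4$ of a distribution $\rho$ with $\mathrm{KL}(\rho\|\nu)\le6\kappa z$.*

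In the supermodular case, the Holley–Stroock argument completes the proof. In the submodular case, we use part (i) to pass to a distribution whose density is at most $e^{\mathcal O(1+z)}$. The spectral gap alone would then require order $(1+z)ne^{z/2}$ further steps. The following inequality removes the extra factor.

**Lemma 5.** *If $F$ is submodular, $f\ge0$, $\mathbb Ef=1$, and $\|f\|\ge4$, then*

$$\mathcal D(f)\ge\min\left\{\frac{\|f\|^2}{16},\ \frac{e^{-z/2}\|f\|^3}{4}\right\}.$$

Halving the norm of the density from $2^{j+1}$ to $2^j$ thus takes $\mathcal O(n+ne^{z/2}2^{-j})$ steps. These times sum to $\mathcal O(ne^{z/2})$, and Theorem 1 takes over once the norm is at most $4$. Appendix B contains the complete proof.

## 5 Extremal Examples

We test our bounds on two explicit models. The first consists of one repulsive pair and a cost on all other elements,

$$\beta F(S)=\frac z2\,\mathbb 1_{\{|S\cap\{1,2\}|=1\}}-\log(5n)\,|S\setminus\{1,2\}|.\tag{4}$$

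Up to a modular term, this is a facility location function. The second rewards the absence of a whole group of elements,

$$\beta F(S)=z\,\mathbb 1_{\{S\cap[k]=\varnothing\}},\qquad k:=\lceil z/\log2\rceil+1.\tag{5}$$

**Theorem 4.** *Let $z\ge0$ and $0<\epsilon\le1/4$.*

*(i) For $n\ge3$, the function (4) is submodular, has $\beta\zeta_F=z$, and satisfies*

$$t_{\rm rel}=\frac n2\left(1+e^{z/2}\right),\qquad t_{\rm mix}(\epsilon)\ge\max\left\{(n-1)\log\frac{n-2}2,\ \frac n8e^{z/2}\log\frac1\epsilon\right\}.$$

*(ii) For $n\ge3z/2+2$, the function (5) is supermodular, has $\beta\zeta_F=z$, and satisfies $t_{\rm rel}\ge ne^z/(3z+4)$.*

The proof is in Appendix C. Together with Theorem 3, part (i) settles the submodular case.

**Corollary 1.** *For $n\ge3$, $z\ge0$, and $0<\epsilon\le1/4$, the supremum of $t_{\rm mix}(\epsilon)$ over submodular functions on $n$ elements with $\beta\zeta_F\le z$ is*

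$$\Theta\left(n\log n+ne^{z/2}\log\frac1\epsilon\right),$$

*with absolute implied constants.*

By part (ii) and (2), no bound of the form $\mathrm{poly}(n)\,e^{cz}$ with $c<1$ holds for the mixing time of supermodular models.

## 6 Further Related Work

Li, Jegelka, and Sra [21] extended the use of $\zeta_F$ to constrained sampling. Gotovos et al. [16] addressed bottlenecks of the Gibbs sampler by adding global moves, whereas we analyze the unmodified chain.

Another line of work assumes weak local interactions. It includes the second main result of [15], the conditions of Rebeschini and Karbasi [22], and recent spectral criteria obtained by the Bochner method (see [19, 8] and the references there). These results are not comparable with ours. They allow $\zeta_F$ to grow linearly in $n$, but give no bound once a threshold is crossed. For example, in the model $\beta F(S)=z\min\{1,|S|\}-z|S|/2$, every pair of elements has correlation $-\tanh(z/4)$ when all others are absent. The pairwise criterion stated in [19, Theorem 1] then requires $(n-1)\tanh(z/4)<1$, while Theorem 3 gives $\mathcal O(n\log n)$ mixing for every fixed $z$.

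Directed isoperimetric inequalities originate in monotonicity testing [14]. Their application to monotone subsets of the hypercube [10, 13] is the closest precedent for our method; see [6, 7] for later work on that problem. In particular, our deduction of a spectral gap from Lemmas 1 and 2 parallels [13, Theorem 1.13]. Conditioning on every element having been selected, as we do in Lemma 4, is a standard device, used for instance in [2].

## 7 Conclusion

We determined how the distance to modularity governs Gibbs sampling in log-submodular models: exactly for the worst-case relaxation time, and up to an absolute constant for the worst-case mixing time. Two questions remain open. For supermodular functions, the exponent is optimal, but the exponential terms in our upper and lower bounds differ by a factor of order $(1+\beta\zeta_F)^2$. For arbitrary set functions, we know only that the optimal exponent lies between $\beta\zeta_F$ and $2\beta\zeta_F$.

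# A Relaxation Time Proofs

**Proof of Lemma 1.** As in [13], we bound the gradient of $\mathcal D^-$ from below. We do so by examining two elements at a time, in the manner of the Bochner method [4].

For $v\in V$ and $S\subseteq V-v$, let $d:=(f(S)-f(S+v))_+$, and define

$$L_vf(S):=\frac{c(S,v)\,d}{p(S)},\qquad L_vf(S+v):=-\frac{c(S,v)\,d}{p(S+v)}.$$

The function $\mathcal D^-$ is continuously differentiable, and its gradient with respect to $\langle\cdot,\cdot\rangle$ is $2\sum_vL_vf$. Since $1/c(S,v)=1/p(S)+1/p(S+v)$, we also have $\sum_v\|L_vf\|^2=\mathcal D^-(f)$.

We claim that $\langle L_uf,L_vf\rangle\ge0$ for $u\ne v$. Fix $S\subseteq V\setminus\{u,v\}$, and label the sets $S$, $S+u$, $S+v$, $S+u+v$ by $0,1,2,3$. Let $w_i$ and $f_i$ be the corresponding values of $p$ and $f$, and put $s_{ij}:=w_i+w_j$ and $d_{ij}:=(f_i-f_j)_+$. The four sets contribute

$$\frac{w_0w_1w_2}{s_{01}s_{02}}d_{01}d_{02}+\frac{w_1w_2w_3}{s_{13}s_{23}}d_{13}d_{23}-\frac{w_0w_1w_3}{s_{01}s_{13}}d_{01}d_{13}-\frac{w_0w_2w_3}{s_{02}s_{23}}d_{02}d_{23}$$

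to the inner product. After multiplication by $s_{01}s_{02}s_{13}s_{23}/(w_0w_1w_2w_3)>0$, this becomes

$$\frac{s_{13}s_{23}}{w_3}d_{01}d_{02}+\frac{s_{01}s_{02}}{w_0}d_{13}d_{23}-\frac{s_{02}s_{23}}{w_2}d_{01}d_{13}-\frac{s_{01}s_{13}}{w_1}d_{02}d_{23}.\tag{6}$$

Let $W:=w_0+w_1+w_2+w_3$ and $\Delta:=w_1w_2-w_0w_3$. The four fractions in (6) equal, in order,

$$W+\frac\Delta{w_3},\qquad W+\frac\Delta{w_0},\qquad W-\frac\Delta{w_2},\qquad W-\frac\Delta{w_1}.$$

Submodularity gives $\Delta\ge0$, so (6) is at least $W(d_{01}-d_{23})(d_{02}-d_{13})$. Now

$$(f_0-f_1)-(f_2-f_3)=(f_0-f_2)-(f_1-f_3),$$

and $x\mapsto x_+$ is nondecreasing. Hence $d_{01}-d_{23}$ and $d_{02}-d_{13}$ cannot have opposite signs, and summing over $S$ proves the claim.

It follows that $\|\sum_vL_vf\|^2\ge\mathcal D^-(f)$ for every $f$. Thus the gradient of $\sqrt{\mathcal D^-}$ has norm at least $1$ wherever $\mathcal D^->0$.

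We finish with a variational argument of Ekeland type [12]. Fix $f$ and $\gamma\in(0,1)$, and let $g$ minimize the continuous, coercive function

$$g\mapsto\sqrt{\mathcal D^-(g)}+\gamma\|g-f\|.$$

Suppose that $\mathcal D^-(g)>0$. A step of length $s$ against the gradient lowers the first term by at least $s-o(s)$, and raises the second by at most $\gamma s$, which contradicts minimality. Hence $\mathcal D^-(g)=0$, that is, $g$ is increasing. Comparing with the value at $f$ gives $\gamma\|g-f\|\le\sqrt{\mathcal D^-(f)}$. Letting $\gamma\to1$, we see that the distance from $f$ to the closed cone of increasing functions is at most $\sqrt{\mathcal D^-(f)}$. $\square$

**Proof of Lemma 2.** We show that an extremal monotone pair satisfies the classical equations of maximal correlation [23], and then adapt Hopf's oscillation argument [18]. Let $\tau:=\tanh(z/4)$.

The claim is trivial if $g$ or $h$ is constant. By compactness, among centered pairs of unit norm with $g$ increasing and $h$ decreasing, there is one that maximizes $r:=\langle g,h\rangle$. We must show that $r\le\tau$, and may assume that $r>0$.

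Let $\psi$ be any real function on the range of $g$. This range is finite, so for small $|s|$ the function $g+s\psi(g)$ is increasing and nonconstant. Its correlation with $h$ is maximized at $s=0$, and differentiating there gives $\langle\psi(g),h\rangle=r\langle\psi(g),g\rangle$. As $\psi$ is arbitrary,

$$\mathbb E[h\mid g]=rg.\tag{7}$$

Let $\mathcal U:=\{S:g(S)=\max g\}$ and $\mathcal L:=\{S:g(S)=\min g\}$. For $\theta\in\mathbb R$, put

$$\alpha_\theta:=p(h>\theta\mid\mathcal U),\qquad\alpha'_\theta:=p(h>\theta\mid\mathcal L).$$

If $A\in\mathcal U\cap\{h>\theta\}$ and $B\in\mathcal L\cap\{h\le\theta\}$, then monotonicity gives $A\cup B\in\mathcal U\cap\{h\le\theta\}$ and $A\cap B\in\mathcal L\cap\{h>\theta\}$. Applying (3) to the indicators of these four families, and dividing by $p(\mathcal U)p(\mathcal L)$, we get

$$\alpha_\theta(1-\alpha'_\theta)\le e^z(1-\alpha_\theta)\alpha'_\theta.$$

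Put $x:=\sqrt{\alpha_\theta(1-\alpha'_\theta)}$ and $y:=\sqrt{(1-\alpha_\theta)\alpha'_\theta}$. Then $x\le e^{z/2}y$, and $x+y\le1$ by Cauchy–Schwarz. If $x>y$, it follows that

$$\alpha_\theta-\alpha'_\theta=x^2-y^2\le\frac{x-y}{x+y}\le\frac{e^{z/2}-1}{e^{z/2}+1}=\tau.$$

If $x\le y$, then $\alpha_\theta-\alpha'_\theta\le0\le\tau$. Writing $\mathrm{osc}(g):=\max g-\min g$ and using (7), we obtain

$$r\,\mathrm{osc}(g)=\mathbb E[h\mid\mathcal U]-\mathbb E[h\mid\mathcal L]=\int_{\min h}^{\max h}(\alpha_\theta-\alpha'_\theta)\,d\theta\le\tau\,\mathrm{osc}(h).$$

The pair $(-h,-g)$ is also a maximizer, so $r\,\mathrm{osc}(h)\le\tau\,\mathrm{osc}(g)$ as well. Multiplying the two inequalities gives $r\le\tau$. $\square$

**Proof of the second statement of Theorem 1.** We keep the complementary-pair encoding used in [15], but replace canonical paths by the Poincaré inequality of the uniform cube. The latter states that $\sum_S(f(S)-\bar f)^2\le\frac12\sum_{(S,S+v)}(f(S)-f(S+v))^2$, where $\bar f$ is the uniform average and the second sum runs over the edges of the cube.

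For $I\subseteq J$ and $S$ in the subcube $[I,J]:=\{S:I\subseteq S\subseteq J\}$, let $S^*:=I\cup(J\setminus S)$ and $w_{IJ}(S):=p(S)p(S^*)$. Grouping ordered pairs of sets by their intersection and union gives

$$\mathrm{Var}(f)=\sum_{I\subseteq J}\ \frac12\sum_{S\in[I,J]}w_{IJ}(S)\big(f(S)-f(S^*)\big)^2.$$

On each subcube, $\frac12\sum_S(f(S)-f(S^*))^2\le2\sum_S(f(S)-\bar f)^2$, where $\bar f$ is the average over that subcube. Moreover, $\max w_{IJ}\le e^{2z}\min w_{IJ}$ by (1). Hence

$$\mathrm{Var}(f)\le e^{2z}\sum_{I\subseteq J}\ \sum_{(S,S+v)\text{ in }[I,J]}\min\{w_{IJ}(S),w_{IJ}(S+v)\}\big(f(S)-f(S+v)\big)^2.$$

Fix an edge $(S,S+v)$. The subcubes that contain it correspond bijectively to the sets $T=(S+v)^*\subseteq V-v$, and $S^*=T+v$. Let $\pi_v$ be the marginal probability of $v$ under $p$. The total weight of the edge is

$$\sum_{T\subseteq V-v}\min\{p(S)p(T+v),\,p(S+v)p(T)\}\le\min\{p(S)\pi_v,\,p(S+v)(1-\pi_v)\}\le c(S,v).$$

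The last step bounds the minimum by the average with weights proportional to $p(S+v)$ and $p(S)$. Thus $\mathrm{Var}(f)\le e^{2z}\mathcal D(f)$. $\square$

# B Mixing Time Proofs

**Proof of Lemma 3.** The function $G:=\sigma\beta F$ is submodular. Define

$$m(S):=G(\varnothing)+\sum_{v\in S}G(v\,|\,[v-1]),\qquad H:=G-m,\qquad\nu\propto e^{\sigma m}.$$

Then $\nu$ is a product distribution, $H$ is submodular, and $p\propto\nu e^{\sigma H}$. By telescoping and submodularity,

$$G(S)=G(\varnothing)+\sum_{v\in S}G(v\,|\,S\cap[v-1])\ge m(S),$$

with equality at $\varnothing$ and $V$. Therefore,

$$0\le H(S)\le H(S)+H(V\setminus S)-H(V)-H(\varnothing)\le z.$$

For the last claim, let $A\subseteq S$ and $B\subseteq V\setminus S$ consist of the elements $v$ with $H(S\oplus v)<H(S)$. Submodularity and $H\ge0$ give

$$\sum_{v\in A}\big(H(S)-H(S-v)\big)\le H(S)-H(S\setminus A)\le H(S),$$

$$\sum_{v\in B}\big(H(S)-H(S+v)\big)\le H(S)-H(S\cup B)\le H(S).$$

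Adding these two inequalities completes the proof. $\square$

**Lemma B.1.** *Let $k_v(S)$ be the relative entropy, with respect to the marginal $\nu_v$, of the law of the membership of $v$ after it is updated in state $S$. Then*

$$\frac1n\sum_{v\in V}k_v(S)\le\kappa\big(PH(S)-H(S)\big)+\frac{4\kappa}nH(S).$$

*Proof.* Fix $S$ and $v$, and put $\eta:=H(S\oplus v)-H(S)\in[-z,z]$. Let $a$ be the probability under $\nu$ that the membership of $v$ differs from its membership in $S$. The update switches $v$ with probability $q:=ae^{\sigma\eta}/y$, where $y:=1-a+ae^{\sigma\eta}$. Therefore,

$$k_v(S)=q\log\frac qa+(1-q)\log\frac{1-q}{1-a}=q\sigma\eta-\log y.$$

Since $y\ge\min\{1,e^{\sigma\eta}\}$, we have $k_v(S)\le q\sigma\eta+(\sigma\eta)_-\le|\eta|$. We claim that

$$k_v(S)\le\kappa q\eta+2\kappa\eta_-.\tag{8}$$

If $\eta<0$, the right side equals $\kappa(2-q)|\eta|$, which is at least $|\eta|$ because $\kappa\ge1$. If $\eta\ge0$ and $\sigma=1$, then $k_v(S)\le q\eta$. If $\eta\ge0$ and $\sigma=-1$, then

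$$k_v(S)\le-\log y\le\frac{1-y}y=q(e^\eta-1)\le\kappa q\eta,$$

where the last step uses the convexity of the exponential on $[0,z]$. This proves (8).

We now sum (8) over $v$. The terms $q\eta$ add up to $n(PH(S)-H(S))$, and the terms $\eta_-$ add up to at most $2H(S)$ by Lemma 3. $\square$

**Proof of Lemma 4.** For a distribution $\mu$ on $2^V$ and $B\subseteq V$, let $K_B(\mu)$ be the relative entropy between the marginals of $\mu$ and $\nu$ on $B$, with $K_\varnothing=0$. Updating $v$ does not change the marginal on $B-v$. The chain rule and the convexity of relative entropy thus give

$$K_{B+v}(\mu P_v)\le K_{B-v}(\mu)+\mathbb E_\mu[k_v],$$

whether or not $v\in B$. Since $\nu$ is a product distribution, Han's inequality for relative entropies [3, Chapter 4] states that $\sum_{v\in B}K_{B-v}(\mu)\le(|B|-1)K_B(\mu)$. For $v\notin B$, we have $K_{B-v}=K_B$. Hence

$$\frac1n\sum_{v\in V}K_{B+v}(\mu P_v)\le\left(1-\frac1n\right)K_B(\mu)+\frac1n\sum_{v\in V}\mathbb E_\mu[k_v].\tag{9}$$

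Run the chain $(X_t)$ from any initial law, and let $v_1,v_2,\dots$ be the selected elements. Fix $B_0\subseteq V$, and put $B_t:=B_0\cup\{v_1,\dots,v_t\}$. Let $\mu_t$ be the conditional law of $X_t$ given $v_1,\dots,v_t$, so that $\mu_{t+1}=\mu_tP_{v_{t+1}}$. Taking expectations over the run, define

$$\bar K_t:=\mathbb E[K_{B_t}(\mu_t)],\qquad\bar H_t:=\mathbb E[H(X_t)]\in[0,z].$$

By (9) and Lemma B.1,

$$\bar K_{t+1}-\kappa\bar H_{t+1}\le\left(1-\frac1n\right)\big(\bar K_t-\kappa\bar H_t\big)+\frac{3\kappa}n\bar H_t.$$

Iterating, and using $0\le\bar H_t\le z$, we obtain $\bar K_t\le e^{-t/n}\bar K_0+4\kappa z$. The choice $B_0=V$ proves (i).

For (ii), take $B_0=\varnothing$, so that $\bar K_0=0$. The event $\{B_{t_0}=V\}$ fails with probability at most $ne^{-t_0/n}\le\epsilon/4$. Let $\rho$ be the law of $X_{t_0}$ conditioned on this event. It is within distance $\epsilon/4$ of the unconditioned law, and convexity gives

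$$\mathrm{KL}(\rho\|\nu)\le\mathbb E\big[K_V(\mu_{t_0})\mid B_{t_0}=V\big]\le\tfrac43\bar K_{t_0}\le6\kappa z.\qquad\square$$

**Proof of Lemma 5.** Write $N:=\|f\|$ and $D:=\mathcal D(f)$, and assume that $D\le N^2/16$. By Lemma 1, there are an increasing $g$ and a decreasing $h$ with $\|f-g\|^2+\|f-h\|^2\le D$. Define

$$\theta:=\frac{3N^2}8,\qquad a:=(\min\{g,h\}-\theta)_+,\qquad b:=(\theta-\max\{g,h\})_+,\qquad\psi:=g-h.$$

We first bound $\|a\|\,\|b\|$ from above. If $a(A)>0$ and $b(B)>0$, then monotonicity gives

$$\psi(A\cup B)\ge g(A)-h(B)\ge a(A)+b(B),$$

$$-\psi(A\cap B)\ge h(A)-g(B)\ge a(A)+b(B).$$

Consequently, $4a(A)b(B)\le\psi_+(A\cup B)\,\psi_-(A\cap B)$ for all $A,B$. We square this inequality and apply (3). Since $\|\psi_+\|^2+\|\psi_-\|^2=\|\psi\|^2\le2D$, we get

$$16\|a\|^2\|b\|^2\le e^z\|\psi_+\|^2\|\psi_-\|^2\le e^zD^2.\tag{10}$$

Next, we bound $\|a\|$ and $\|b\|$ from below. The function $r:=\max\{|f-g|,|f-h|\}$ satisfies $\|r\|\le\sqrt D\le N/4$, as well as

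$$(f-\theta)_+\le a+r,\qquad(\theta-f)_+\le b+r.$$

As $f\ge0$, we have $(f-\theta)_+^2\ge f^2-2\theta f$, so $\|(f-\theta)_+\|^2\ge N^2-2\theta=N^2/4$. Also, $\|(\theta-f)_+\|\ge\mathbb E[\theta-f]=\theta-1$. Using $N\ge4$, we conclude that

$$\|a\|\ge\frac N4,\qquad\|b\|\ge\frac{3N^2}8-1-\frac N4\ge\frac{N^2}4.$$

Substituting into (10) gives $D\ge e^{-z/2}N^3/4$. $\square$

**Proof of Theorem 3, submodular case.** We divide the run into four stages. Let $R:=8z+2$ and $M:=e^{17z+7}$, and call a distribution $\mu$ *warm* if $\mu\le Mp$ pointwise. Warmness is preserved by $P$ and by mixtures.

*Stage 1.* By Lemma 4(ii), after $t_0$ steps the law of the chain is within distance $\epsilon/4$ of a distribution $\rho$ with $\mathrm{KL}(\rho\|\nu)\le R$.

*Stage 2.* Consider any $\rho$ with $\mathrm{KL}(\rho\|\nu)\le R$, and let $\varphi:=\rho/\nu$. Since $x\log x\ge-1$, we have $\mathbb E_\rho[(\log\varphi)_+]\le R+1$. By Markov's inequality, the event $\{\varphi\le e^{2R+2}\}$ has probability at least $1/2$ under $\rho$. Let $\rho'$ be $\rho$ conditioned on this event. Then $\rho'\le2\rho$, so $\rho'':=2\rho-\rho'$ is a distribution, and $\rho=(\rho'+\rho'')/2$.

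The first component is warm, because $\rho'\le2e^{2R+2}\nu\le2e^{2R+2+z}p\le Mp$. For the second, $\rho''\le2\rho$ implies

$$\mathrm{KL}(\rho''\|\nu)\le2\,\mathbb E_\rho[(\log2\varphi)_+]\le2R+4.$$

Lemma 4(i) then gives

$$\mathrm{KL}(\rho''P^{2n}\|\nu)\le e^{-2}(16z+8)+4z\le R,$$

so the same splitting applies to $\rho''P^{2n}$. By induction, $\rho P^{2n\ell}$ is a mixture that gives weight $1-2^{-\ell}$ to a warm distribution. After $2n\lceil\log_2(4/\epsilon)\rceil$ steps, it is therefore within distance $\epsilon/4$ of a warm distribution.

*Stage 3.* Start the chain from a warm distribution, and let $f_t$ be its density with respect to $p$ after $t$ steps. Then $\|f_0\|^2\le M$ and $f_{t+1}=Pf_t$. Since the eigenvalues of $P$ lie in $[0,1]$,

$$\|f_{t+1}\|^2\le\langle f_t,Pf_t\rangle=\|f_t\|^2-\mathcal D(f_t)/n.$$

Suppose that $\|f_t\|\in(2^j,2^{j+1}]$ for an integer $j\ge2$. By Lemma 5, the next step multiplies the squared norm by at most $e^{-\lambda_j/n}$, where $\lambda_j:=\min\{1/16,\,2^{j}e^{-z/2}/4\}$. The number of steps spent in this interval is thus at most

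$$\left\lceil\frac{n\log4}{\lambda_j}\right\rceil\le24n+6ne^{z/2}2^{-j}.$$

At most $\frac12\log_2M$ such intervals are visited. Using $z\le(2/e)e^{z/2}$, we see that $\|f_t\|\le4$ after at most

$$18n(17z+7)+3ne^{z/2}\le355\,ne^{z/2}$$

steps.

*Stage 4.* After $s:=\lceil t_{\rm rel}\log(4/\epsilon)\rceil$ further steps, the chain of Stage 3 is at total variation distance at most

$$\tfrac12\|f_{t+s}-1\|\le2e^{-s/t_{\rm rel}}\le\epsilon/2$$

from $p$.

Applying $P$ does not increase total variation distance, so the errors add up to at most $\epsilon$. By Theorem 1, the total number of steps is at most

$$n\log n+n\left(1+\frac2{\log2}+\frac{1+e^{z/2}}2\right)\log\frac4\epsilon+4n+355\,ne^{z/2},$$

where the term $4n$ accounts for rounding. The expression in parentheses is at most $5e^{z/2}$, and $359+5\log4\le375$. This gives the stated bound. $\square$

**Proof of Theorem 3, supermodular case.** We recall the perturbation argument of [17, 5]. For $f\ge0$ and a distribution $\mu$, the entropy of $f$ can be written as

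$$\mathrm{Ent}_\mu(f)=\inf_{u>0}\ \mathbb E_\mu\big[f\log(f/u)-f+u\big],$$

where $u$ ranges over constants. The expected conditional entropy $\mathrm{Ent}^v_\mu(f)$, given all elements other than $v$, is the same infimum over positive functions $u$ that do not depend on the membership of $v$. For the product distribution $\nu$, entropy tensorizes: $\mathrm{Ent}_\nu(f)\le\sum_v\mathrm{Ent}^v_\nu(f)$ [3, Chapter 4].

The integrand above is nonnegative, and $\max(p/\nu)\le e^z\min(p/\nu)$ by Lemma 3. Hence $\mathrm{Ent}_p(f)\le e^z\sum_v\mathrm{Ent}^v_p(f)$. By convexity and the chain rule,

$$\mathrm{Ent}_p(Pf)\le\frac1n\sum_v\mathrm{Ent}_p(P_vf)=\mathrm{Ent}_p(f)-\frac1n\sum_v\mathrm{Ent}^v_p(f)\le\left(1-\frac{e^{-z}}n\right)\mathrm{Ent}_p(f).$$

The distribution $\rho$ of Lemma 4(ii) satisfies $\mathrm{Ent}_p(\rho/p)=\mathrm{KL}(\rho\|p)\le6(e^z-1)+z\le7e^z$. After

$$s:=\left\lceil ne^z\left(z+\log7+2\log\frac1\epsilon\right)\right\rceil$$

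steps, we therefore have $\mathrm{KL}(\rho P^s\|p)\le\epsilon^2$. By Pinsker's inequality, $\rho P^s$ is within distance $\epsilon/\sqrt2\le3\epsilon/4$ of $p$. Thus $t_{\rm mix}(\epsilon)\le t_0+s$, and the stated bound follows from $\log4+\log7+2\le6$. $\square$

# C Lower Bound Proofs

**Proof of Theorem 4(i).** The first term of (4) is $z/2$ times the cut function of a single edge, and the second is modular. Hence $F$ is submodular and $\beta\zeta_F\le z$, with equality attained at $A=\{1\}$, $B=\{2\}$.

Let $f(S):=\mathbb 1_{\{1\in S\}}-\mathbb 1_{\{2\in S\}}$. If $f(S)=\pm1$, then updating either element $1$ or element $2$ changes $f$ to $0$ with probability $1/(1+e^{z/2})$, and otherwise leaves it unchanged. If $f(S)=0$, then $Pf(S)=0$ by symmetry. Therefore,

$$(I-P)f=\frac2{n(1+e^{z/2})}\,f.$$

Together with Theorem 1, this determines $t_{\rm rel}$. Since $t_{\rm rel}\ge2$ and $\epsilon\le1/4$, inequality (2) gives

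$$t_{\rm mix}(\epsilon)\ge\frac{t_{\rm rel}}4\log\frac1\epsilon\ge\frac n8e^{z/2}\log\frac1\epsilon.$$

For the other bound, start the chain at $V$, and let $0\le t\le(n-1)\log((n-2)/2)$. Let $U$ count the elements of $\{3,\dots,n\}$ that are not selected in the first $t$ steps. Then

$$\mathbb EU=(n-2)(1-1/n)^t\ge(n-2)e^{-t/(n-1)}\ge2.$$

The indicators that make up $U$ have nonpositive covariances, because $(1-2/n)^t\le(1-1/n)^{2t}$. Thus $\mathrm{Var}(U)\le\mathbb EU$, and Chebyshev's inequality gives

$$\mathbb P[X_t\subseteq\{1,2\}]\le\mathbb P[U=0]\le1/2.$$

Under $p$, each element $v\ge3$ is present with probability at most $1/(5n)$, so $p(S\subseteq\{1,2\})\ge4/5$. The total variation distance at time $t$ is therefore at least $3/10>\epsilon$. $\square$

**Proof of Theorem 4(ii).** We have $k\le3z/2+2\le n$. Since $\beta F(S)=z-z\min\{1,|S\cap[k]|\}$, the function $F$ is supermodular and $\beta\zeta_F\le z$. If $z>0$, then $k\ge2$, and equality is attained at $A=\{1\}$, $B=\{2\}$.

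Let $\mathcal A:=\{S:S\cap[k]=\varnothing\}$. As $2^k\ge2e^z$, we have $p(\mathcal A)=e^z/(e^z+2^k-1)\le1/2$. Hence $\mathrm{Var}(\mathbb 1_{\mathcal A})\ge p(\mathcal A)/2$. Each $S\in\mathcal A$ has exactly $k$ neighbors outside $\mathcal A$, and $c(S,v)=p(S)/(1+e^z)$ for each of them. Thus $\mathcal D(\mathbb 1_{\mathcal A})=k\,p(\mathcal A)/(1+e^z)$, and

$$t_{\rm rel}\ge\frac{n(1+e^z)}{2k}\ge\frac{ne^z}{3z+4}.\qquad\square$$
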